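# Incentive Compatibility Constraints in Continuous Time: Regularity of the Endogenous Region and of the Optimal Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Requiring the continuation payoff of an infinite horizon control problem to stay above an outside option $D(x)+\delta$ confines the state to an endogenous region $E_\delta\subset\mathbb R^n$. We ask how regular this region and the optimal strategies are. We assume smooth data, a fully controlled state equation which is affine in the control, and a payoff which is strongly concave and coercive in the control. We work in the interior of any exogenous state constraint. For every $\delta$, all optimal strategies are locally Hölder continuous with exponent $1/2$, and this exponent is sharp. For almost every $\delta$, the region is locally the epigraph of a semiconcave function, outside a closed set of zero $\mathcal H^{n-3}$ measure. If $n\le3$ that set is empty and all optimal strategies are locally Lipschitz. For each $n\ge4$ we give examples in which non-Lipschitz boundary points persist for a whole interval of levels $\delta$ and form sets of dimension arbitrarily close to $n-3$.

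**Key words:** Optimal Control, Incentive Compatibility Constraints, Free Boundary, Generic Regularity, Sard's Theorem.

**Classifications:** (JEL) C61, D86; (AMS) 49N60, 49K15, 35R35.

## 1 Introduction

This paper concerns the regularity of second best plans in continuous time. A planner maximizes a discounted payoff, and at no time may the continuation payoff fall below an outside option $D(x)+\delta$. Here $x\in\mathbb R^n$ is the current state, and the level $\delta$ can be regarded as a policy variable.

It was shown in [Barucci et al., 1998, Theorem 5.1] that this is equivalent to a state constraints problem in the set $E_\delta$ of states from which the constraint can be met. The equivalence invites the use of the theory of state constraints, e.g. [Soner, 1986]. That theory needs a reasonably regular region, but $E_\delta$ is one of the unknowns, and even with smooth data it can be any closed set (Remark 2.3). In the examples of [Barucci et al., 1998] it is a half-line. With several state variables two questions arise. Can the optimal control jump when the constraint binds? Is an irregular region an accident, which disappears after a slight change of the outside option?

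We answer both for smooth problems with as many independent controls as states, unrestricted controls, and a payoff strongly concave and coercive in the control (Assumption 2.1). Adjustment cost models with several capital goods are of this kind. All our conclusions hold in the interior of the exogenous state constraint, if there is one.

The control never jumps. It is locally $1/2$-Hölder in every dimension and at every level (Theorem 3.3), and a linear-quadratic example shows that no more is true. The answer to the second question depends on the dimension. With at most three state variables, for almost every $\delta$ the region is locally a Lipschitz epigraph, the constraint binds exactly on its boundary, and all optimal controls are locally Lipschitz. In higher dimension this holds off an $\mathcal H^{n-3}$-null set (Theorem 5.5). For the regularity of the region, neither the number three nor the exponent $n-3$ can be improved (Proposition 6.2).

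Dynamic programming for incentive constraints in discrete time is studied in [Rustichini, 1998, Gozzi et al., 2018]. The treatment of such constraints by an increasing Pareto weight is developed in [Marcet and Marimon, 2019] and, in continuous time, in [Miao and Zhang, 2015]. Free boundary regularity for a welfare floor was recently obtained in [Ha et al., 2026], in a stochastic model which reduces to one space variable. We know of no regularity result for the region $E_\delta$ of a nonconcave problem with several state variables.

For exogenous state constraints, Lipschitz continuity of optimal controls is proved in [Hager, 1979, Galbraith and Vinter, 2003]. Hölder estimates appear in [Shvartsman and Vinter, 2006, Bettiol and Frankowska, 2008]. These works assume a constraint qualification or a normal maximum principle. In our problem the usual qualification says that a certain shadow price does not vanish when the constraint binds. It cannot be checked on the data and it can fail. Most of our work is devoted to the points where it does.

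The generic result is modelled on [Ferry, 1976] and [Fu, 1985], where it is shown that almost all level sets of a distance function in $\mathbb R^n$ are manifolds if $n\le3$. Ferry also gave a counterexample for $n=4$. Results of this type for viscosity solutions of a fixed Hamilton-Jacobi equation in low dimension are in [Rifford, 2008], and an analogue for the obstacle problem is in [Figalli et al., 2020]. We borrow from these papers the plan of proving that the level varies very slowly along a thin singular set. Their theorems do not apply here. The value function changes with $\delta$, so the sets $E_\delta$ are not the superlevel sets of one solution, and optimal paths may slide along $\partial E_\delta$ instead of following characteristics.

Section 2 sets up the problem. Section 3 deals with optimal strategies, Section 4 with the regular part of the boundary, and Section 5 with the singular part. Section 6 contains the two examples showing sharpness.

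## 2 The Problem

Let $A\subset\mathbb R^n$ be closed, $\Omega=\operatorname{int}A$ and $\rho>0$. The state equation and the continuation payoff are

$$\dot\gamma=b(\gamma)+B(\gamma)c,\quad \gamma(0)=x,\qquad w(t)=\int_t^{\infty}e^{-\rho(u-t)}f_0(\gamma(u),c(u))\,du .$$

A strategy is a measurable $c:\mathbb R^+\to\mathbb R^n$ with $\|c\|^2:=\int_0^\infty e^{-\rho t}|c|^2dt<\infty$. The following is in force throughout.

**Assumption 2.1**

*(i) The functions $b,B,f_0,D$ are $C^\infty$, the matrix $B(x)$ is invertible for every $x$, and the Hessian of $f_0$ in $c$ is negative definite.*

*(ii) $B$ is bounded, and for some $0\le M<\rho$ and $M_1,M_2>0$,*
$$x\cdot b(x)\le M(1+|x|^2),\qquad f_0(x,c)\le M_1(1+|x|)-M_2|c|^2 .$$

No concavity in $x$ is required. The investment model of [Barucci et al., 1998, Section 6.2] satisfies Assumption 2.1.

We call $s(t)=w(t)-D(\gamma(t))$ the *surplus*. A path is *admissible at level $\delta$* if
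$$\gamma(t)\in A\quad\text{and}\quad s(t)\ge\delta\qquad\forall t\ge0 .$$
Let $E_\delta$ be the set of initial points of such paths. Let $V_\delta(x)$ be the supremum of $w(0)$ over those starting at $x$, with $V_\delta=-\infty$ off $E_\delta$, and set $U_\delta=V_\delta-D$. We write $V_u$ for the value function without the incentive constraint. A time at which $s(t)=\delta$ is a *contact time*.

**Lemma 2.2** *We have $V_u(x)\le C(1+|x|)$. If $\gamma_j$ are admissible at level $\delta$ and $\gamma_j(0)$ converges, then a subsequence converges locally uniformly to an admissible path with $w(0)\ge\limsup w_j(0)$ along that subsequence. In particular $E_\delta$ is closed, and an optimal path starts from each of its points.*

**Proof.** Put $\langle x\rangle=(1+|x|^2)^{1/2}$. By Gronwall's lemma,
$$\langle\gamma(t)\rangle\le e^{Mt}\langle \gamma(0)\rangle+C\int_0^te^{M(t-u)}|c(u)|\,du .$$
Since $M<\rho$, this gives $w(0)\le C\langle\gamma(0)\rangle-\frac12M_2\|c\|^2$. It also shows that $e^{-\rho T}\langle\gamma(T)\rangle\to0$ as $T\to\infty$, uniformly for bounded $\gamma(0)$ and $\|c\|$.

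Thus $\|c_j\|$ is bounded. Along a subsequence $c_j\to c$ weakly, and $\gamma_j$ converges locally uniformly to the path of $c$. By concavity in $c$, the payoff on $[t,T]$ is upper semicontinuous under this convergence. Moreover $e^{-\rho T}w_j(T)\le Ce^{-\rho T}\langle\gamma_j(T)\rangle$, which is uniformly small for large $T$. Hence $w(t)\ge\limsup w_j(t)$ for every $t$. ■

**Remark 2.3** Take $A=\mathbb R^n$, $\dot\gamma=c$, $f_0=-|c|^2/2$ and a smooth $D\ge0$. Then $E_0=\{D=0\}$, which can be any closed set. So the region cannot be expected to be regular at every level. ■

It is convenient to use the velocity as the control. Set
$$L(x,v)=f_0\big(x,B(x)^{-1}(v-b(x))\big)+\nabla D(x)\cdot v-\rho D(x),\qquad H(x,q)=\max_v\{q\cdot v+L(x,v)\}.$$
Both functions are smooth, $L_{vv}<0<H_{qq}$, and $L/|v|\to-\infty$ as $|v|\to\infty$, locally uniformly in $x$. The relations $q=-L_v(x,v)$ and $v=H_q(x,q)$ are equivalent, and they imply $H_x(x,q)=L_x(x,v)$. The surplus satisfies
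$$\dot s=\rho s-L(\gamma,\dot\gamma).\tag{1}$$

If an arc is followed by an admissible path, the surplus on the arc is found by solving (1) backwards, and it increases with its terminal value. Therefore tails of optimal paths are optimal, as in [Barucci et al., 1998, Lemmas 3.1 and 3.2], and $s(t)=U_\delta(\gamma(t))$ along an optimal path.

Below, $K$ is a compact subset of $\Omega$. The positive constants $C$ (large) and $\kappa$ (small) may change from line to line. Unless otherwise stated, they depend only on the data, on $K$ and on a bound for $|\delta|$.

## 3 Regularity of Optimal Strategies

Let $\gamma$ be optimal at level $\delta$. We call
$$q(t)=-L_v(\gamma(t),\dot\gamma(t))$$
its *shadow price*. The maximum principle may be degenerate in our problem, so we argue by direct variations. The first one is a change of time, a classical device for autonomous variational problems.

**Lemma 3.1** *For almost every $t$ we have $\rho s=H(\gamma,q)$, that is, $\dot s=q\cdot\dot\gamma$. Moreover $|\dot\gamma|\le C$ almost everywhere on $\{t:\gamma(t)\in K\}$.*

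**Proof.** For $\lambda>0$ put $F_\lambda(t)=\lambda[L(\gamma,\dot\gamma/\lambda)-\rho s]$. Suppose that, for some rational $\lambda$, we have $F_\lambda>F_1$ on a set $Z\subset[0,T]$ of positive measure. We may assume that $\dot\gamma$ is bounded on $Z$.

Let $\lambda(t)=\lambda$ on $Z$ and $\lambda(t)=1$ elsewhere, and run along $\gamma$ with the clock $\int_0^t\lambda(u)\,du$. As a function of the old time, the new surplus satisfies
$$(\tilde s-s)'=\rho\lambda(t)(\tilde s-s)-(F_{\lambda(t)}-F_1),\qquad \tilde s(T)=s(T).$$
So $\tilde s\ge s$ and $\tilde s(0)>s(0)$, contradicting optimality.

Hence $\lambda=1$ maximizes $F_\lambda(t)$ for almost every $t$. Differentiating in $\lambda$ gives the identity. Choosing $\lambda=|\dot\gamma|$ and using $\delta\le s\le C$ gives $L(\gamma,\dot\gamma)\ge-C(1+|\dot\gamma|)$, which bounds $|\dot\gamma|$. ■

In particular, optimal paths starting in $K$ stay in a slightly larger compact subset of $\Omega$ for a time which is bounded below.

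Suppose now that $\gamma([0,T])\subset K$ with $T\le1$. Introduce the bounded functions
$$p=e^{-\rho t}q,\qquad \ell=e^{-\rho t}L_x(\gamma,\dot\gamma).$$
Let $\tau\le T$, and let $k$ be small in $W^{1,\infty}(0,\tau)$ and zero on $[\tau,\infty)$. By (1) and Taylor's formula, the surplus $\tilde s$ of $\gamma+k$ satisfies, for $t\le\tau$,
$$e^{-\rho t}(\tilde s-s)(t)\ge\Delta_k(t)-C\int_t^\tau(|k|^2+|\dot k|^2),\qquad \Delta_k(t):=\int_t^\tau(\ell\cdot k-p\cdot\dot k).\tag{2}$$

The next lemma says that the only effect of the constraint is to shrink the shadow price towards zero.

**Lemma 3.2** *If $0<t_1<t_2<T$ are Lebesgue points of $p$, there is $\theta\in[0,1]$ such that*
$$\Big|p(t_2)-\theta\Big(p(t_1)-\int_{t_1}^{t_2}\ell\Big)\Big|\le(1-\theta)\|\ell\|_\infty(t_2-t_1).\tag{3}$$
*On every open interval where $s>\delta$ we have $\dot p=-\ell$.*

**Proof.** Put $z=p(t_1)-\int_{t_1}^{t_2}\ell$ and $R=\|\ell\|_\infty(t_2-t_1)$. If (3) fails for every $\theta$, then $p(t_2)$ lies outside the convex hull of $z$ and the closed ball of radius $R$ about the origin. So there is a unit vector $\xi$ with
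$$\xi\cdot p(t_2)>R,\qquad \xi\cdot(p(t_2)-z)>0 .$$
Let $\phi(t)=\big(\min\{1,(t-t_1)/\eta,(t_2-t)/\eta\}\big)^+$. As $\eta\to0$ we have, uniformly in $t$,
$$\Delta_{\phi\xi}(t)=\frac{t_2-t}{\eta}\big(\xi\cdot p(t_2)+o(1)\big)\quad\text{on }[t_2-\eta,t_2],$$
$$\Delta_{\phi\xi}(t)\ge\phi(t)\big(\xi\cdot p(t_2)-R\big)+(1-\phi(t))\,\xi\cdot(p(t_2)-z)+o(1)\quad\text{on }[t_1,t_2-\eta].$$
Also $\Delta_{\phi\xi}$ is constant on $[0,t_1]$. Fixing a small $\eta$, we get $\Delta_{\phi\xi}(t)\ge\varepsilon_0(t_2-t)$ on $[0,t_2]$ for some $\varepsilon_0>0$. By (2), for small $\varepsilon>0$ the path $\gamma+\varepsilon\phi\xi$ is admissible and strictly better than $\gamma$. This is a contradiction.

Next let $k$ be supported in an interval $[t_1,t_2]$ on which $s>\delta$. If $\Delta_k(t_1)>0$, then $\gamma+\varepsilon k$ is again admissible and better. The same applies to $-k$. Thus $\Delta_k(t_1)=0$ for all such $k$, which means $\dot p=-\ell$. ■

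**Theorem 3.3** *Let Assumption 2.1 hold, let $\delta\in\mathbb R$, and let $\gamma$ be optimal at level $\delta$. On any time interval in which $\gamma$ stays in $K$, after modification of the strategy on a null set, the following hold.*

*(i) The functions $|q|q$ and $\dot s$ are Lipschitz with constant $C$. Consequently*
$$|c(t_2)-c(t_1)|\le C|t_2-t_1|^{1/2}.$$

*(ii) $\rho s=H(\gamma,q)$, and $q\cdot\dot\gamma=0$ at interior contact times.*

*(iii) On $\{q\ne0\}$ the function $q$ is locally Lipschitz and, almost everywhere,*
$$\dot q=(\rho-\mu)q-L_x(\gamma,\dot\gamma),\qquad 0\le\mu\le C|q|^{-2}.\tag{4}$$
*On $\{s>\delta\}$ equation (4) holds with $\mu=0$.*

**Proof.** Since tails are optimal, it is enough to work on $[0,T]$ as above. Let $\psi(x,q)=L(x,H_q(x,q))$, so that $\dot s=\rho s-\psi(\gamma,q)$. We have $\psi_q=-H_{qq}q$. Hence, for bounded $q$ and $\theta\in[0,1]$,
$$\psi(x,\theta q)-\psi(x,q)\ge\kappa(1-\theta^2)|q|^2 .$$
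By (3), $q(t_2)=\theta q(t_1)+O(t_2-t_1)$. Therefore, for $t_1<t_2$ in a set of full measure,
$$\dot s(t_2)-\dot s(t_1)+\kappa(1-\theta^2)|q(t_1)|^2\le C(t_2-t_1).\tag{5}$$

In particular $s$ is semiconcave. An interior contact time is a minimum point of $s$, so $s$ is differentiable there with $\dot s=0$. On each interval where $s>\delta$, the function $\dot s$ is $C$-Lipschitz by Lemma 3.2. Being semiconcave and everywhere differentiable, $s$ is $C^1$ on $(0,T)$. It follows that $\dot s$ is $C$-Lipschitz on all of $(0,T)$.

Going back to (5), we obtain
$$(1-\theta^2)|q(t_1)|^2\le C(t_2-t_1).\tag{6}$$
Since $(|q|q)(t_2)=\theta^2(|q|q)(t_1)+O(t_2-t_1)$, the function $|q|q$ is Lipschitz. The inverse of $q\mapsto|q|q$ is $1/2$-Hölder, and $c$ is a smooth function of $(\gamma,q)$. This proves (i), and (ii) follows from Lemma 3.1.

By continuity, (3) and (6) now hold, with a common $\theta$, for all $0\le t_1<t_2\le T$. If $q(t_1)\ne0$ they give
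$$p(t_2)-p(t_1)=-(1-\theta)p(t_1)-\int_{t_1}^{t_2}\ell+O((t_2-t_1)^2),\qquad 1-\theta\le \frac{C(t_2-t_1)}{|q(t_1)|^{2}} .$$
At a point of differentiability this yields $\dot p=-\ell-\mu p$ with $0\le\mu\le C|q|^{-2}$, which is (4). ■

If $q\neq0$ on $[t,\tau]$, equation (4) and an integration by parts give
$$\Delta_k(t)=p(t)\cdot k(t)-\int_t^\tau\mu\,p\cdot k .\tag{7}$$

**Remark 3.4** The identities in (ii) are the constrained forms of Weitzman's identity and of Hartwick's rule [Weitzman, 1976, Hartwick, 1977]. The term $\mu$ is the growth rate of the Pareto weight of [Marcet and Marimon, 2019].

If $n=1$, then $\dot\gamma=0$ at interior contact times with $q\ne0$. This accounts for the stationarity found in the investment example of [Barucci et al., 1998]. It also gives $\dot q=0$ at almost all such times, so for $n=1$ optimal strategies are locally Lipschitz in $\Omega$ at every level. ■

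## 4 The Boundary of the Endogenous Region

Define the *contact set* $\Gamma_\delta=\{x\in\Omega:U_\delta(x)=\delta\}$. Since $U_\delta$ is nonincreasing in $\delta$,
$$y\in\Gamma_{\delta'},\ \ \delta\ge\delta'\quad\Longrightarrow\quad U_\delta(y)\le\delta' .\tag{8}$$
In particular a point of $\Gamma_{\delta'}$ lies in no $E_\delta$ with $\delta>\delta'$, and the contact sets are pairwise disjoint.

**Lemma 4.1** *Let $K\subset\Omega$ be a closed ball. If $x\in E_\delta\cap K$ and $y\in K$, then $y\in E_{\delta-C|x-y|}$. The function $\max\{U_\delta,\delta\}$ is Lipschitz on $K$. Hence $\Gamma_\delta$ is closed in $\Omega$ and contains $\partial E_\delta\cap\Omega$.*

**Proof.** Go from $y$ to $x$ along the segment at unit speed, and then follow an optimal path. By (1), the surplus on the segment is at least $U_\delta(x)-C|x-y|$. This proves the first claim. It also shows that $U_\delta(y)\ge U_\delta(x)-C|x-y|$ whenever the right side is at least $\delta$, which proves the others. ■

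For $x\in E_\delta\cap\Omega$, let $Q_\delta(x)$ be the set of initial shadow prices $q(0)$ of optimal paths from $x$. The map $Q_\delta$ has nonempty values and is locally bounded. It also has closed graph in $\Omega\times\mathbb R^n$. Indeed, limits of optimal paths are optimal by Lemmas 2.2 and 4.1, and the convergence is $C^1$ near $t=0$ by Theorem 3.3. Thus the *singular set*
$$\Sigma_\delta=\{x\in\Gamma_\delta:\ 0\in\operatorname{co}Q_\delta(x)\}$$
is closed in $\Omega$.

**Lemma 4.2** *For every $\eta>0$ there is $C_0$ with the following property. If $x\in E_\delta\cap K$, $q_0\in Q_\delta(x)$, $|q_0|\ge\eta$ and $q_0\cdot h\ge C_0|h|^2$, then*
$$U_\delta(x+h)\ge U_\delta(x)+\tfrac14\,q_0\cdot h .$$

**Proof.** Take an optimal path with $q(0)=q_0$. By Theorem 3.3 there is $\tau>0$, depending only on $K$, $\eta$ and the bound for $|\delta|$, such that on $[0,\tau]$ the function $p$ is uniformly Lipschitz, $|p|\ge\eta/2$ and $\mu\le1/(2\tau)$. Set
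$$k(t)=\Big(1-\frac t\tau\Big)\Big(h+\frac{(q_0-p(t))\cdot h}{|p(t)|^2}\,p(t)\Big).$$
Then $k(0)=h$ and $p\cdot k=(1-t/\tau)\,q_0\cdot h$. Also $\|k\|_{W^{1,\infty}}\le C|h|$, with $C$ now depending on $\eta$ too. This is small if $C_0$ is large, because $|h|\le|q_0|/C_0$. By (2) and (7),
$$e^{-\rho t}(\tilde s-s)(t)\ge(1-t/\tau)\big(\tfrac12q_0\cdot h-C|h|^2\big)\ge\tfrac14(1-t/\tau)\,q_0\cdot h$$
for $C_0\geq4C$. So $\gamma+k$ is admissible and gives the estimate. ■

**Proposition 4.3** *Let $\delta\in\mathbb R$.*

*(i) Near each point of $\Gamma_\delta\setminus\Sigma_\delta$, in suitable orthogonal coordinates, $E_\delta$ is the epigraph of a Lipschitz and semiconcave function. There $\Gamma_\delta=\partial E_\delta$, and on $E_\delta$ the function $U_\delta-\delta$ lies between two positive multiples of $\operatorname{dist}(\cdot,\partial E_\delta)$.*

*(ii) If $K\cap\Sigma_\delta=\emptyset$, optimal strategies are Lipschitz, with a common constant, on all time intervals in which the state stays in $K$.*

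**Proof.** (i) Let $x_0\in\Gamma_\delta\setminus\Sigma_\delta$. By separation and the closed graph property, there are a unit vector $\xi$, a number $\eta>0$ and a ball $N$ about $x_0$ such that $q\cdot\xi\ge2\eta$ for all $q\in Q_\delta(x)$ and $x\in E_\delta\cap N$. By Lemma 4.2 there is a truncated open cone $\mathcal K$ with axis $\xi$ such that
$$U_\delta(x+h)\ge U_\delta(x)+\tfrac14\eta|h|\qquad\forall x\in E_\delta\cap N,\ h\in\mathcal K .$$
Consequently, if $x\in\Gamma_\delta\cap N$, then $x+\mathcal K\subset E_\delta\setminus\Gamma_\delta$ and $(x-\mathcal K)\cap N\cap E_\delta=\emptyset$.

So, in a thin cylinder about $x_0$ with axis $\xi$, the set $E_\delta$ is a Lipschitz epigraph and $\Gamma_\delta$ is the graph. The two bounds on $U_\delta-\delta$ follow from the last display and Lemma 4.1.

Finally, at each point $x$ of the graph, $E_\delta$ contains the ball $x+\{h:q\cdot h\ge C_0|h|^2\}$ with $q\in Q_\delta(x)$. Its radius is bounded below, and its inner normal at $x$ makes with $\xi$ an angle bounded away from $\pi/2$. This gives semiconcavity.

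(ii) By compactness, $|q|\ge\eta>0$ for all $q\in Q_\delta(x)$ with $x\in\Gamma_\delta\cap K$. At each time, either $s>\delta$ or $|q|\ge\eta$. The claim follows from Theorem 3.3(iii). ■

## 5 The Singular Set for Almost Every Level

Set $g(x)=H(x,0)=\max_vL(x,v)$, a smooth function. We say that $x\in\Sigma_\delta$ is of the *first kind* if $0\notin Q_\delta(x)$, and of the *second kind* otherwise. By Theorem 3.3(ii),
$$g(x)=\rho\delta\qquad\text{at points }x\in\Sigma_\delta\text{ of the second kind.}\tag{9}$$

### 5.1 Points where the shadow price vanishes

In this subsection $x\in\Sigma_\delta$ is of the second kind, $\nabla g(x)\ne0$ and $\nu=\nabla g(x)/|\nabla g(x)|$. We fix an optimal path from $x$ with $q(0)=0$, and constants may depend on this path. Lemma 4.2 is of no help here. The difficulty is that contact times, and further zeros of $q$, may accumulate at $t=0$.

**Lemma 5.1** *For small $t$,*
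$$|p(t)|\le Ct,\qquad \ell(t)=\nabla g(x)+O(t),\qquad p(t)=-|p(t)|\,(\nu+O(t)).\tag{10}$$
*Moreover at least one of the following holds for all small $t$:*
$$\text{(a)}\quad|p(t)|\ge\kappa t,\qquad\qquad\text{(b)}\quad\int_0^t|p|\le Ct^3 .$$

**Proof.** The first estimate in (10) follows from (3), and the second from $L_x=H_x(\gamma,q)$. If $p(t)\ne0$, let $t_0$ be the last zero of $p$ before $t$. Integrating $\dot p=-\ell-\mu p$ from $t'>t_0$ and letting $t'\downarrow t_0$, we get
$$p(t)=-\int_{t_0}^t\exp\Big(-\int_u^t\mu\Big)\ell(u)\,du .$$
This proves the third estimate.

Put $a=-\nu\cdot p$. For small times $|p|/2\le a\le|p|$, and $\dot a=\nu\cdot\ell\ge\kappa$ where $s>\delta$. Hence, if $t^-$ is the last contact time in $[0,t]$,
$$a(t)\ge a(t^-)+\kappa(t-t^-).\tag{11}$$
If contact times do not accumulate at $0$, this gives (a). We assume from now on that they do.

Since $\gamma(t)=x+tH_q(x,0)+O(t^2)$, there are numbers $\alpha,\beta$ such that
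$$G(t):=\nabla g(\gamma(t))\cdot H_q(\gamma(t),0)=\alpha+\beta t+O(t^2).$$
We claim that at every small positive contact time
$$G(t)\le C|p(t)|\qquad\text{and}\qquad\kappa\int_0^t|p|\le\int_0^tG .\tag{12}$$

For the first inequality, recall that $\psi(\cdot,0)=g$ and $\psi_q=-H_{qq}q$. By (4), almost everywhere on $\{q\ne0\}$,
$$\frac d{dt}\psi(\gamma,q)=G+O(|q|)+\mu\,q\cdot H_{qq}q\ge G-C|q| .$$
On $\{q=0\}$ the Lipschitz functions $\psi(\gamma,q)=\rho s-\dot s$ and $g(\gamma)$ coincide. So almost everywhere on that set their derivatives both equal $G$. Since $|\dot s|\le C|q|$, we conclude that $\ddot s\le C|q|-G$ almost everywhere. The right side is continuous, so it cannot be negative at an interior minimum point of $s$.

For the second inequality, (10) and $H_{qq}>0$ give
$$\frac d{dt}g(\gamma)=G+\nabla g(\gamma)\cdot\big(H_q(\gamma,q)-H_q(\gamma,0)\big)\le G-\kappa|p| .$$
At a positive contact time $\dot s=0$, so $g(\gamma(t))\ge L(\gamma,\dot\gamma)=\rho\delta=g(x)$. Integration completes the proof of (12).

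If $\alpha>0$, or $\alpha=0<\beta$, then $G(t)\ge\kappa t$ for small $t$. The first inequality in (12) gives $a(t^-)\ge\kappa t^-$, and (11) gives (a).

In all other cases $G(t)\le Ct^2$, so the inequality in (b) holds at small contact times. For a general small $t$, let $t^+$ be the first contact time not smaller than $t$. It tends to $0$ with $t$. By (11),
$$\tfrac\kappa2(t^+-t)^2\le\int_0^{t^+}|p|\le C(t^+)^3 .$$
So $t^+\le2t$ for small $t$, and (b) follows. ■

**Lemma 5.2** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently small $h$, the point $x+h$ has an admissible path at level $\delta-\varepsilon|\nu\cdot h|-C_\varepsilon|h|^2$.*

**Proof.** Write $h=h'+\zeta\nu$ with $h'\perp\nu$, and let $\phi(t)=(1-t/\tau)^2$ on $[0,\tau]$. We use (2) with $k=k_1+\zeta\phi\nu$, where $k_1(0)=h'$. By (10),
$$|\Delta_{\zeta\phi\nu}|\le C\tau|\zeta| ,$$
with $C$ independent of $\tau$. For small $\tau$ this term costs at most $\varepsilon|\zeta|$ in surplus. It remains to choose $\tau$ and $k_1$ so that the other terms in (2) are at least $-C_\varepsilon|h|^2$.

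*Case (a).* Fix such a small $\tau$. Let $\omega=-p/|p|$ on $(0,\tau]$ and $\omega(0)=\nu$. The term $\mu$ drops out of the equation for $\omega$:
$$\dot\omega=\frac{\ell-(\ell\cdot\omega)\omega}{|p|}.$$
The numerator is $O(t)$ by (10), so $\omega$ is Lipschitz on $[0,\tau]$. Take $k_1=\phi\,(h'-(h'\cdot\omega)\omega)$. Then $p\cdot k_1=0$, and (7) gives $\Delta_{k_1}=0$. The quadratic term in (2) is $O(|h|^2)$.

*Case (b).* Take $\tau=\Lambda|h|^{1/2}$, with a large constant $\Lambda$ to be fixed, and
$$k_1(t)=\phi(t)\Big(h'+|h|\,\frac t\tau\,\nu\Big).$$
Then
$$|k|^2+|\dot k|^2\le C\phi|h|^2\tau^{-2}=C\Lambda^{-2}|h|\phi .$$
In particular $k$ is small in $W^{1,\infty}$ when $h$ is small. By (10), $\ell\cdot k_1\ge\kappa|h|\phi\,t/\tau$ for small $\tau$. Also
$$\int_t^\tau\phi(u)\frac u\tau\,du\ge\frac14\int_t^\tau\phi .$$
Hence, if $\Lambda$ is large enough, $\int_t^\tau\ell\cdot k_1$ exceeds the quadratic term in (2) for all $t$. The remaining term is controlled by (b):
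$$\int_0^\tau|p\cdot\dot k_1|\le C\frac{|h|}\tau\,\tau^3=C\Lambda^2|h|^2 .\qquad■$$

### 5.2 The size of the singular set

**Proposition 5.3** *Suppose that $\rho\delta$ is not a critical value of $g$, and let $x\in\Sigma_\delta$. There are a unit vector $\nu_x$ and numbers $C_x,r_x>0$ such that*
$$(\delta-\delta')+|\nu_x\cdot(y-x)|\le C_x|y-x|^2\tag{13}$$
*whenever $\delta'\le\delta$, $y\in\Sigma_{\delta'}$ is of the same kind as $x$, and $|y-x|\le r_x$.*

**Proof.** Put $h=y-x$ and assume $h\neq0$. Constants may depend on $x$.

*First kind.* Write $0=\sum_i\alpha_iq_i$, a finite sum with $\alpha_i>0$ and nonzero $q_i\in Q_\delta(x)$. By (8), $U_\delta(y)\le\delta$. Lemma 4.2 then forces $q_i\cdot h<C_0|h|^2$ for every $i$. Because of the linear relation, $|q_1\cdot h|\le C|h|^2$. Take $\nu_x=q_1/|q_1|$.

For a large constant $C'$ and small $h$, the vector $\hat h=h+C'|h|^2\nu_x$ satisfies $q_1\cdot\hat h\ge C_0|\hat h|^2$. So $x+\hat h\in E_\delta$ by Lemma 4.2, and $y\in E_{\delta-C|h|^2}$ by Lemma 4.1. By (8), $\delta-\delta'\le C|h|^2$.

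*Second kind.* By (9), $\nabla g(x)\ne0$. Take $\nu_x=\nu$. Applying (9) at both points,
$$\rho(\delta-\delta')=|g(y)-g(x)|\ge|\nabla g(x)|\,|\nu\cdot h|-C|h|^2 .$$
Lemma 5.2 and (8) give $\delta-\delta'\le\varepsilon|\nu\cdot h|+C_\varepsilon|h|^2$. With $\varepsilon=|\nabla g(x)|/(2\rho)$, these two inequalities imply (13). ■

The next lemma is a known form of Sard's theorem, see [Ferry, 1976, Bates, 1993] for the planar case. We include its short proof.

**Lemma 5.4** *Let $S\subset\mathbb R^d$ be bounded, $d\ge1$, and let $m:S\to\mathbb R$ satisfy $|m(x)-m(y)|\le C|x-y|^2$. For almost every $\delta$, the set $m^{-1}(\delta)$ is empty if $d\le2$, and is $\mathcal H^{d-2}$-null if $d\ge3$.*

**Proof.** Extending $m$ by continuity, we may assume that $S$ is compact. Let $x$ be a density point of $S$ and $N$ a positive integer. If $y\in S$ is close enough to $x$, it can be joined to $x$ by $N$ steps within $S$, each of length at most $3|y-x|/N$. Hence $|m(y)-m(x)|\le9C|y-x|^2/N$. Thus $m(y)-m(x)=o(|y-x|^2)$.

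On each dyadic cube $I$ of side $r=2^{-j}$, let $o_j$ equal $r^{-2}\operatorname{osc}_{S\cap I}m$, or zero if $S\cap I=\emptyset$. The functions $o_j$ are uniformly bounded, are supported in a fixed bounded set, and tend to zero almost everywhere.

Let $N_j(\delta)$ count the cubes for which $\delta\in[\inf_{S\cap I}m,\sup_{S\cap I}m]$. Then
$$\int_{\mathbb R}r^{d-2}N_j(\delta)\,d\delta=\int_{\mathbb R^d}o_j\longrightarrow0 .$$
By Fatou's lemma, $\liminf_j r^{d-2}N_j(\delta)=0$ for almost every $\delta$. These cubes cover $m^{-1}(\delta)$, so the claim follows. ■

**Theorem 5.5** *Let Assumption 2.1 hold. For almost every $\delta\in\mathbb R$ the following is true.*

*(i) If $n\le3$, then $\Sigma_\delta=\emptyset$. Thus, near each boundary point in $\Omega$, the region $E_\delta$ is the epigraph of a Lipschitz and semiconcave function, and*
$$\partial E_\delta\cap\Omega=\{x\in\Omega:V_\delta(x)=D(x)+\delta\}.$$
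*All optimal strategies are Lipschitz, with a common constant, while the state stays in a given compact subset of $\Omega$.*

*(ii) If $n\ge4$, the same conclusions hold in $\Omega\setminus\Sigma_\delta$, where $\Sigma_\delta$ is closed in $\Omega$ and $\mathcal H^{n-3}(\Sigma_\delta)=0$.*

**Proof.** By Sard's theorem for the $C^\infty$ function $g$, we may discard the levels for which $\rho\delta$ is a critical value. Let $\Sigma$ be the union of the remaining sets $\Sigma_\delta$, and put $m(x)=\delta$ for $x\in\Sigma_\delta$.

Split $\Sigma$ into countably many pieces $S$, each with an associated integer $j$ and unit vector $\xi$, such that:

- all points of $S$ are of the same kind;
- $C_x\le j$, $r_x\ge1/j$ and $|\nu_x-\xi|\le1/4$ on $S$;
- $\operatorname{diam}S\le1/(4j)$.

Given two points of $S$, apply (13) at the one where $m$ is larger. We obtain
$$|m(x)-m(y)|\le j|x-y|^2,\qquad |\xi\cdot(x-y)|\le\tfrac12|x-y|\qquad\forall x,y\in S .$$
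If $n=1$, the piece $S$ has at most one point. Otherwise the orthogonal projection onto $\xi^\perp$ is bi-Lipschitz on $S$, and Lemma 5.4 applies with $d=n-1$. Taking the union over all pieces proves the assertions about $\Sigma_\delta$. The others follow from Lemma 4.1 and Proposition 4.3. ■

## 6 Examples

In both examples $A=\mathbb R^n$ and Assumption 2.1 holds.

### 6.1 A bottleneck in a linear-quadratic problem

Let $n=2$, $\rho=1$, $\delta=0$ and
$$\dot\gamma=(1,0)+c,\qquad f_0=-\tfrac12|c|^2,\qquad D(x)=x_2^2-x_1^2 .$$
The first best strategy is $c\equiv0$.

**Proposition 6.1** *Let $0<\varepsilon\le1/4$. The point $(-\varepsilon,\varepsilon^{3/2})$ belongs to $E_0$. For every optimal strategy from this point there is $T>0$ such that $c=0$ on $[T,\infty)$ and*
$$\limsup_{t\uparrow T}\frac{|c(t)|}{(T-t)^{1/2}}>0 .$$
*Hence the exponent in Theorem 3.3 is sharp.*

**Proof.** Follow the curve $(-r,r^{3/2})$, with $r=\varepsilon-t$, to the origin, and then use $c=0$. Before the origin is reached, $-w\le\frac9{16}r^2\le r^2-r^3=-D$. Afterwards $w=0\ge D$. So this path is admissible.

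Since $w\le0$, every admissible path satisfies $|\gamma_2|\le|\gamma_1|$. It also satisfies $\|c\|^2\le2\varepsilon^2$, whence $\gamma_1(1)\ge1-3\varepsilon>0$. So it reaches the origin at a first time $T>0$. There $w(T)\ge0$, so $c=0$ afterwards.

Suppose that an optimal strategy satisfies $c(t)=o((T-t)^{1/2})$ as $t\uparrow T$. Then $w=o((T-t)^2)$ and $s=(1+o(1))(T-t)^2$. Let $(t_0,T)$ be the largest interval ending at $T$ on which $s>0$. On it, (4) with $\mu=0$ reads $\dot c=c$. As $c(T)=0$, we get $c=0$ on $(t_0,T)$.

Then $s(t_0)=(T-t_0)^2>0$, which forces $t_0=0$. This gives $\gamma_2(0)=0$, a contradiction. ■

### 6.2 Persistent singularities with four or more state variables

We consider a linear technology with quadratic adjustment costs:
$$\dot\gamma=\gamma+c,\qquad f_0=\Phi(x)-\tfrac12|c|^2,\qquad D(x)=-\Psi(|x|).$$
Here $\Psi:\mathbb R\to[0,1]$ is smooth, $\Psi(1)=0$, and $\Psi=1$ outside $(1/2,3/2)$. The payoff $\Phi$ encodes a Cantor set construction in the tradition of [Whitney, 1935] and [Ferry, 1976], with finer scales placed at larger values of the state.

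**Proposition 6.2** *Let $n\ge4$, $2<\rho<3$ and $0<d_0<n-1-\rho$. There are a function $\Phi\in C^\infty(\mathbb R^n)$, bounded together with each of its derivatives, and a nondegenerate interval $J$ with the following property. For every $\delta\in J$, the points of $\partial E_\delta$ near which $E_\delta$ is not a Lipschitz epigraph form a set of Hausdorff dimension greater than $d_0$.*

Letting $\rho\downarrow2$, we see that Theorem 5.5(i) fails for each $n\ge4$, and that the exponent $n-3$ in (ii) cannot be lowered.

**Proof.** *Step 1: the payoff.* Put $d=n-1$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$. Let $P\le N^d$ be positive integers to be chosen, and set $r=1/(3N)$.

The cube of generation $0$ is $[0,1]^d$. Cut each cube of generation $j-1$ into $N^d$ equal closed *cells*. The concentric cubes with one third of the side of the cells form generation $j$; they have side $r^j$. Label the children of each cube with the digits $1,\dots,P$, using each digit at least $\lfloor N^d/P\rfloor$ times.

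Using rescaled copies of one bump function, choose a smooth $\psi_j\ge0$ which equals the label near each cube of generation $j$ and is supported in the interiors of the corresponding cells. Then $|\nabla^l\psi_j|\le C_lPr^{-jl}$. Writing $x=(x',x_n)$, set
$$\Phi(x)=\eta\sum_{j\ge1}\chi(r^j|x|)\,\psi_j(x'/x_n)\quad\text{for }x_n>0,\qquad\Phi(x)=0\quad\text{otherwise}.$$
The terms have disjoint supports. On the $j$-th support, the derivatives of order $l$ of $x'/x_n$ are $O(r^{jl})$. So every derivative of $\Phi$ is bounded.

For $\sigma\in\{0,\dots,P\}^{\mathbb N}$ and $R\in\mathbb R$, put $\Phi_\sigma(R)=\eta\sum_j\sigma_j\chi(r^jR)$. After $N$ and $P$, we choose $\eta>0$ so small that, for all $\sigma$,
$$\Phi_\sigma\le1,\qquad|\Phi_\sigma'|\le\tfrac14,\qquad|\nabla^2\Phi|\le\tfrac14(\rho-2)^2 .$$

*Step 2: a scalar problem.* Let $W_\sigma$ be the unconstrained value function for $\dot R=R+c$ with payoff $\Phi_\sigma(R)-c^2/2$. It is Lipschitz, and $0\le W_\sigma<1/2$. An optimal control exists as in Lemma 2.2. It satisfies the first order condition
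$$c(t)=\int_t^\infty e^{-(\rho-1)(u-t)}\Phi_\sigma'(R(u))\,du ,$$
so $|c|\le1/4$.

If $R(0)\in[1/2,3/2]$, it follows that $\dot R/R\in[1/2,3/2]$ and $e^{-t}R\in[1/4,7/4]$. Changing variables from $t$ to $R$, we get
$$C_1^{-1}r^{\rho j}\le\int_0^\infty e^{-\rho t}\chi(r^jR(t))\,dt\le C_1r^{\rho j},$$
where $C_1$ depends only on $\chi$ and $\rho$. Using the optimal control for $\sigma$ in the problem for $\sigma'$, we find on $[1/2,3/2]$
$$W_{\sigma'}-W_\sigma\ge\eta\sum_jr^{\rho j}\big[C_1^{-1}(\sigma_j'-\sigma_j)^+-C_1(\sigma_j'-\sigma_j)^-\big].\tag{14}$$

Let $\delta(\sigma)=\min_R(W_\sigma+\Psi)$. The minimum is attained at some $R_\sigma\in(1/2,3/2)$, so $\delta(\sigma')-\delta(\sigma)$ also obeys the bound (14). In particular $\delta(\cdot)$ is continuous in the product topology and strictly increasing in each digit.

Choose $P=\lceil C_1^2r^{-\rho}\rceil+1$. Since $\rho<3\le d$, we have $P\le N^d$ for large $N$. For every finite word $\pi$ and $1\le i<P$, (14) gives
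$$\delta(\pi,i,P,P,\dots)\ge\delta(\pi,i+1,1,1,\dots).$$
So the interval $J_\pi=[\delta(\pi,1,1,\dots),\delta(\pi,P,P,\dots)]$ is covered by $J_{\pi1},\dots,J_{\pi P}$. By induction and continuity, every point of $J:=J_\emptyset$ equals $\delta(\sigma)$ for some $\sigma\in\{1,\dots,P\}^{\mathbb N}$.

*Step 3: invariant lines.* Say that a unit vector $\omega$ with $\omega_n>0$ has *code* $\sigma$ if each $\psi_j$ is identically $\sigma_j$ near $\omega'/\omega_n$. Then $\Phi(R\omega)=\Phi_\sigma(R)$, and $\nabla\Phi(R\omega)$ is parallel to $\omega$, for all real $R$. Hence
$$\Phi(R\omega+z)\le\Phi_\sigma(R)+\tfrac18(\rho-2)^2|z|^2\qquad\text{for }z\perp\omega .$$
For a path starting on $\mathbb R\omega$, the component orthogonal to $\omega$ solves $\dot z=z+c^\perp$ with $z(0)=0$. Young's convolution inequality gives $\|z\|\le\frac2{\rho-2}\|c^\perp\|$ in the weighted norm of Section 2. So projecting the path onto $\mathbb R\omega$ does not decrease the payoff. Therefore
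$$V_u(R\omega)=W_\sigma(R).$$

*Step 4: singular points.* Let $\delta=\delta(\sigma)$ with $\sigma\in\{1,\dots,P\}^{\mathbb N}$. Let $y$ be the intersection of a nested sequence of cubes with labels $\sigma_1,\sigma_2,\dots$, and let $\omega$ be the corresponding unit vector. It has code $\sigma$. For $R(0)\ge1/2$, the optimal scalar path along $\mathbb R\omega$ has surplus $(W_\sigma+\Psi)(R(t))\ge\delta$. Hence
$$\{R\omega:R\ge1/2\}\subset E_\delta .$$

A direction $\hat\omega$ lying over the boundary of the $j$-th cell containing $y$ has code $\hat\sigma=(\sigma_1,\dots,\sigma_{j-1},0,0,\dots)$. By (14),
$$(V_u-D)(R_\sigma\hat\omega)=(W_{\hat\sigma}+\Psi)(R_\sigma)<\delta ,$$
so $R_\sigma\hat\omega\notin E_\delta$. Thus $x_*=R_\sigma\omega$ belongs to $\partial E_\delta$. Moreover, the part of $E_\delta$ on the sphere $|x|=R_\sigma$ contains no nonconstant arc starting at $x_*$, because such an arc would cross the boundaries of all sufficiently small cells containing $y$.

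Suppose that $E_\delta$ were a Lipschitz epigraph near $x_*$. Then there would be a vector $\xi$, not parallel to $\omega$, with $R\omega+t\xi\in E_\delta$ for all $R$ near $R_\sigma$ and all small $t\ge0$. This piece of half-plane meets the sphere in a nonconstant arc starting at $x_*$, which is impossible.

Finally, for fixed $\sigma$, the possible points $y$ contain a Cantor set with $\lfloor N^d/P\rfloor$ separated children at each step and ratio $r$. Its dimension is
$$\frac{\log\lfloor N^d/P\rfloor}{\log(3N)},$$
which tends to $d-\rho$ as $N\to\infty$. The map $y\mapsto x_*$ is bi-Lipschitz, so it suffices to take $N$ large. ■

## 7 Conclusions

Under Assumption 2.1, and away from exogenous state constraints, a binding incentive constraint cannot make the optimal control jump. At worst it produces a square root singularity, and this does occur when the plan is forced through a bottleneck. With up to three state variables, almost every level of the outside option gives a Lipschitz region and locally Lipschitz optimal controls. From four state variables on, singularities of the region can survive all small changes of the level, and for almost every level their size is governed by the sharp exponent $n-3$.

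Proposition 6.2 concerns the region only. We have not determined whether optimal strategies remain locally Lipschitz for almost every level when $n\ge4$. Outside options depending on the control, and systems with fewer controls than states, are also not covered.
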